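# A Short Analysis of Multi-Agent Best Arm Identification with Differentially Private Communications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained analysis of DP-MASE, the private multi-agent elimination algorithm of Rio, Barlier, Colin and Soare (2023). One application of Markov's inequality replaces their main lemma. Their accuracy and sample complexity statements turn out to be false as printed, and we give counterexamples. We prove their sample complexity bound for the original algorithm under the premise that their proof leaves implicit. After retuning two parameters and capping the number of agents who vote in each epoch, we prove all three of their guarantees with no premise, and in a stronger form: the incomplete beta factor and the inverse-square term both disappear.

## 1. Introduction

In fixed-confidence *best arm identification* (BAI), a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. When the samples belong to $N$ separate agents, such as hospitals or mobile devices, pooling them may be unacceptable. DP-MASE (Rio et al., 2023) avoids pooling. Each agent runs a private elimination routine with a modest confidence $1-\beta$ and reports only the arms it discards. A coordinator removes an arm once enough agents have voted against it.

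Let $M=\lceil\log\delta/\log\beta\rceil$ be the voting threshold, $p^\star$ the $M$-th largest probability with which an agent is activated, and $\Delta$ the gap between the two best arms. The main result of Rio et al. (their Propositions 4.1–4.3) has three parts.

- **(C1)** The messages are $\epsilon$-differentially private.
- **(C2)** The best arm is returned with probability at least $1-\delta$.
- **(C3)** With probability at least $(1-\delta)\big(1-I_{1-p^\star}(T-T(\beta),1+T(\beta))\big)^M$, the number of rounds is at most
$$T=\mathcal O\left(\frac{T(\beta)}{p^\star}+\frac{\log(1/\delta)}{4p^{\star2}}\right).\tag{1}$$

Here $I$ is the regularized incomplete beta function and
$$T(\beta)=\Big(\log\frac K\beta+\log\log\frac4\Delta\Big)\Big(\frac1{\Delta^2}+\frac1{\epsilon\Delta}\Big).$$
We have restored the first pair of parentheses, which the printed formula omits, and written $4/\Delta$ for $1/\Delta$ to keep the iterated logarithm positive.

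Claims (C2) and (C3) cannot be proved literally, because they are false for the published parameters. We prove two statements in their place.

1. For the published algorithm and $\delta\le1/2$, bound (1) holds outside an event of probability $\delta$, provided that the local routines it relies on succeed and the best arm is not voted out (Proposition 4.4). The published proof takes this proviso for granted.
2. For a slightly modified algorithm, (C1)–(C3) hold unconditionally, with the same $M$, $p^\star$ and $T(\beta)$. In fact, the best arm is returned within $\mathcal O(T(\beta)/p^\star)$ rounds with probability at least $1-\delta$ (Propositions 4.1–4.3).

The second proof is a head count. Fewer than $M/3$ agents ever make a bad estimate, and fewer than $M/3$ of the $M$ most likely agents are slow. The remaining third carries the vote.

**Structure of the paper** Sect. 2 reviews earlier analyses and Sect. 3 fixes the model. The algorithm and its guarantees are in Sect. 4, and the counterexamples are in Sect. 5. Appendix A contains every proof.

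## 2. Related Work

Successive elimination is due to Even-Dar et al. (2006). Sajed & Sheffet (2019) make it private by working in epochs, adding Laplace noise and forgetting old samples. Our Lemma A.2 is their argument, reproved here because an agent's arm set can also be changed by the coordinator. The privacy proof is the standard one for algorithms that forget; see also Azize et al. (2023).

Hillel et al. (2013) use majority votes for distributed exploration. For randomly activated agents, Féraud (2016) sets the threshold at half the number of most active agents, takes a union bound over that fixed set, and states a bound with no inverse-square term. We use both ideas. That algorithm is not differentially private, and its parameters are tuned to the agent distribution or replicated over several instances. Our cap on voters resembles the practice of keeping only the first workers to respond in distributed optimization (Chen et al., 2016).

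The only earlier argument for (C3) that we know is Lemma A.1 of Rio et al. (2023), adapted from Theorem 2 of Féraud et al. (2019). It considers the random set of agents most often active at the stopping time, applies Hoeffding's inequality, and solves a quadratic inequality in $\sqrt T$. It then pays the incomplete beta factor to identify that set with the most likely agents. We fix the set in advance and use the exponential moment method of Chernoff (1952), which removes all of these steps (Lemma A.1 below).

## 3. Multi-Agent BAI with Private Communications

### 3.1. Arms and Agents

There are $K\ge2$ arms with independent rewards in $[0,1]$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$, and $\Delta=\mu_1-\mu_2$. Agents have activation probabilities $p_1\ge\dots\ge p_N>0$, unknown to the algorithm. We fix $\epsilon>0$ and $\delta,\beta\in(0,1)$ with $M\le N$. Thus $p^\star=p_M\le1/M$ and $\beta^M\le\delta$.

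**Assumption 3.1.** *(Activation)* In each round one agent is active. It is sampled from $(p_n)$ conditioned on the agents that have not retired.

We realize this by an i.i.d. sequence of *draws* from $(p_n)$, independent of rewards and noise, in which draws of retired agents are skipped. Hence $t$ draws produce at most $t$ rounds.

### 3.2. Protecting the Rewards

A dataset is a table with one reward for each round and arm. Two datasets are *neighbors* if they differ in one entry.

**Definition 3.2.** *(Private communications)* Communications are $\epsilon$-differentially private if, for every $t$, replacing a dataset by a neighbor multiplies the probability of any event concerning the messages of the first $t$ rounds by at most $\exp(\epsilon)$.

This covers all agents' messages jointly, so it implies the single-agent requirement of Rio et al.

## 4. Multi-Agent Successive Elimination with a Quota

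### 4.1. The Algorithm

We write DP-MASE with three parameters: a local error level $\gamma\in(0,1)$, a voting threshold $V$ and a quota $Q$. Epoch lengths are given by
$$R(e,s)=\Big\lceil\max\Big\{32\cdot4^e\log\frac{8se^2}\gamma,\ \frac{8\cdot2^e}\epsilon\log\frac{4se^2}\gamma\Big\}\Big\rceil ,$$
where $e$ always denotes an epoch index.

> **Algorithm 1** DP-MASE$(\gamma,V,Q)$
>
> The global set $\mathcal K$ and each local set $\mathcal K^n$ start as $[K]$. Each agent starts in epoch $1$, of length $R(1,K)$.
>
> While $|\mathcal K|>1$, the active agent $n$ pulls each arm of $\mathcal K^n$ once. If this completes its epoch $e$, of length $R$, let $s=|\mathcal K^n|$ and proceed as follows.
>
> 1. **Test**, provided fewer than $Q$ agents completed epoch $e$ earlier. For $k\in\mathcal K^n$, let $\tilde\mu_k$ be this epoch's empirical mean plus independent $\mathrm{Lap}(1/(\epsilon R))$ noise. Set
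> $$w=\sqrt{\frac{\log(8se^2/\gamma)}{2R}}+\frac{\log(4se^2/\gamma)}{\epsilon R}.$$
> Remove from $\mathcal K^n$, and vote against, every $k$ with $\max_l\tilde\mu_l-\tilde\mu_k>2w$.
> 2. If $|\mathcal K^n|\le1$, retire. Otherwise forget all samples, begin epoch $e+1$ with length $R(e+1,|\mathcal K^n|)$, and then set $\mathcal K^n:=\mathcal K^n\cap\mathcal K$.
> 3. The coordinator removes from $\mathcal K$ every arm with at least $V$ votes.
>
> Return the arm left in $\mathcal K$.

A test on an empty set does nothing. The run fails if $\mathcal K$ becomes empty, or if all agents retire while $|\mathcal K|>1$.

The *original tuning* is $(\gamma,V,Q)=(\beta,M,N)$, for which the quota never binds. The published proofs count $M$ votes, whereas the published pseudo-code requires $M+1$. We follow the proofs, but our counterexamples cover both readings.

Our tuning is
$$M\le Q\le N,\qquad V=\lceil M/3\rceil,\qquad\gamma=\frac{\beta^3M}{18Q}.\tag{2}$$

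**Notation** A test is *accurate* if $|\tilde\mu_k-\mu_k|\le w$ for every tested arm. An agent is *reliable* if all its tests are accurate. Let $E\ge1$ be the least integer with $2^{-E}<\Delta$, and let $L=\sum_{e=1}^ER(e,K)$. An agent drawn $L$ times during the run has either retired or completed epoch $E$. Since $2^E\le2/\Delta$, summing two geometric series gives
$$\log\frac1\gamma\le L\le66\Big(4^E+\frac{2^E}\epsilon\Big)\log\frac{8KE^2}\gamma=\mathcal O(T(\gamma)).\tag{3}$$
All constants hidden in $\mathcal O$ are absolute.

### 4.2. Guarantees

**Proposition 4.1.** *(Privacy) For any $(\gamma,V,Q)$, the communications of Algorithm 1 are $\epsilon$-differentially private.*

**Proposition 4.2.** *(Failure probability) For any $(\gamma,V,Q)$, outside an event of probability at most $\rho:=(Q\gamma)^V/V!$, fewer than $V$ tests are inaccurate and arm $1$ stays in $\mathcal K$. Under (2), $\rho\le\delta/2$.*

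**Proposition 4.3.** *(Sample complexity) Under (2), with probability at least $1-\delta$, Algorithm 1 returns arm $1$ within*
$$\lceil4L/p^\star\rceil=\mathcal O\big(T(\beta M/Q)/p^\star\big)$$
*rounds. For $Q=M$ this is $\mathcal O(T(\beta)/p^\star)$, so (C1), (C2) and (C3) all hold.*

With $Q=M$, an agent announces the end of each epoch and receives one bit saying whether it may test. Proposition 4.1 covers these messages too. With $Q=N$, the published protocol is unchanged apart from its two parameters. The price is that $\log(K/\beta)$ becomes $\log(KN/(\beta M))$.

For the published parameters, we have the following conditional form of (C3).

**Proposition 4.4.** *(Sample complexity, original tuning) Let $(\gamma,V,Q)=(\beta,M,N)$ and $t=\lceil2(L+\log(M/\delta))/p^\star\rceil$. With probability at least $1-\delta$, each of the agents $1,\dots,M$ appears at least $L$ times in the first $t$ draws. On this event, if these agents are reliable and arm $1$ stays in $\mathcal K$, then arm $1$ is returned within $t$ rounds. For $\delta\le1/2$, $t$ satisfies bound (1).*

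The first assertion holds for any budget $L$. It therefore replaces Lemma A.1 of Rio et al. for an arbitrary local routine, and it has no incomplete beta factor.

## 5. Limits of the Original Tuning

The published proof of (C2) bounds by $\beta^M$ the probability that $M$ *given* agents discard the best arm, but any $M$ of the $N$ agents can remove it. The published proof of (C3) needs $M$ agents to succeed simultaneously, which is unlikely for large $M$. In both cases the statement fails along with the proof.

**Proposition 5.1.** *(Counterexamples) Let $K=2$, $\epsilon=1$, $\gamma=\beta=1/2$, $Q=N$ and $V\in\{M,M+1\}$.*

*(a) For every $\delta$, there is an instance on which the wrong arm is returned with probability greater than $1/3$.*

*(b) Fix any positive constant in (1). There are instances on which, as $\delta\to0$, the probability promised by (C3) tends to $1$, while the probability that the run ends within $T$ rounds tends to $0$.*

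## 6. Discussion

Once the threshold is a third of $M$, accuracy and stopping time follow from two union bounds of the same form, one over inaccurate tests and one over slow agents. The quota makes the first bound independent of $N$. The analysis never assumes that agents evolve independently, which synchronization with $\mathcal K$ would contradict. We have not treated CORRUPTED ELIMINATION, the second algorithm of Rio et al. It uses a different privacy notion, and its sample complexity is stated there only as an approximation.

## A. Proofs

We use two standard tail bounds. The mean of $R$ independent $[0,1]$-valued variables deviates from its expectation by more than $x$ with probability at most $2\exp(-2Rx^2)$ (Hoeffding, 1963). Also, $\mathbb P(|\mathrm{Lap}(b)|>x)=\exp(-x/b)$.

### A.1. Draws and Tests

Given $t$, call an agent $n\le M$ *late* if it appears fewer than $L$ times in the first $t$ draws.

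**Lemma A.1.** *(Late agents) For $1\le j\le M$, the probability that at least $j$ agents are late is at most $\binom Mj\big(2^L\exp(-p^\star t/2)\big)^j$.*

*Proof.* Fix $j$ agents among $1,\dots,M$. Their total number of appearances is $X\sim\mathrm{Bin}(t,p)$ with $p\ge jp^\star$. If all are late then $X\le jL$, and Markov's inequality gives
$$\mathbb P(X\le jL)\le2^{jL}\,\mathbb E[2^{-X}]=2^{jL}(1-p/2)^t\le\big(2^L\exp(-p^\star t/2)\big)^j.\tag{4}$$
Sum over the $\binom Mj$ choices. □

Call an agent *finished* if it has retired or has performed a test in epoch $E$.

**Lemma A.2.** *(Tests)*

*(i) Given the draws and all earlier noisy means, a test in epoch $e$ is inaccurate with probability at most $\gamma/(2e^2)$.*

*(ii) An accurate test never discards arm $1$.*

*(iii) If $1\in\mathcal K$ and $V$ reliable agents are finished, then $\mathcal K=\{1\}$.*

*Proof.* (i) The draws and earlier noisy means determine whether a round contains a test, together with its arms, epoch and length. An epoch's rewards influence nothing before its test, so we may generate them at that moment. For each of the $s$ arms, the sampling error exceeds the first term of $w$ in absolute value with probability at most $\gamma/(4se^2)$. The same holds for the noise and the second term. Add these $2s$ probabilities.

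(ii) If arm $1$ is tested, accuracy gives $\tilde\mu_l-\tilde\mu_1\le\mu_l-\mu_1+2w\le2w$ for all tested $l$.

(iii) Let $n$ be reliable and finished. By (ii) and $1\in\mathcal K$, arm $1$ has never left $\mathcal K^n$. If $n$ has retired, then $\mathcal K^n=\{1\}$.

Suppose instead that $n$ tested in epoch $E$. Synchronization only shrinks $\mathcal K^n$, so $R\ge R(E,s)$ and each term of $w$ is at most $2^{-E}/8$. Hence $4w<\Delta$, and every tested $k\ne1$ has $\tilde\mu_1-\tilde\mu_k\ge\Delta-2w>2w$. Again $\mathcal K^n=\{1\}$.

An arm leaves $\mathcal K^n$ only if $n$ votes against it or it has already left $\mathcal K$. So any $k\ne1$ still in $\mathcal K$ would have $V$ votes, which step 3 rules out. □

### A.2. Guarantees of DP-MASE

**Proposition 4.1** *(Privacy)*

*Proof.* Fix the draws and let $z$ list the noisy means computed in the first $t$ rounds. All messages are functions of $z$. Each prefix of $z$ determines whether another noisy mean is computed and which dataset entries it averages. The density of $z$ is therefore
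$$\prod_i\frac{\epsilon R_i}2\exp\big(-\epsilon R_i|z_i-\hat\mu_i|\big),\tag{5}$$
where $\hat\mu_i$ averages $R_i$ entries. For fixed $z$, the positions of these entries are fixed and are disjoint for different $i$. Changing one entry thus moves at most one $\hat\mu_i$, by at most $1/R_i$, and multiplies (5) by at most $\exp(\epsilon)$. Integrate over $z$ and over the draws. □

**Proposition 4.2** *(Failure probability)*

*Proof.* Give the label $a=(e,j)$, with $j\le Q$, to the $j$-th test performed with epoch index $e$. Put $q_a=\gamma/(2e^2)$, so that $\sum_aq_a\le Q\gamma$.

Fix a set $A$ of $V$ labels. By Lemma A.2(i), the product of $\mathbb 1[a\text{ is inaccurate}]/q_a$ over the tests $a\in A$ performed so far is a nonnegative supermartingale starting at $1$. So the probability that all tests in $A$ are performed and inaccurate is at most $\prod_{a\in A}q_a$. This holds at every finite horizon, and hence in the limit. Summing over $A$,
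$$\mathbb P(\text{at least }V\text{ inaccurate tests})\le\sum_{|A|=V}\prod_{a\in A}q_a\le\frac{(\sum_aq_a)^V}{V!}\le\rho.$$
Outside this event, arm $1$ receives fewer than $V$ votes, by Lemma A.2(ii).

Under (2), the inequalities $V!\ge(V/3)^V$ and $3V\ge M$ give
$$\rho\le(9Q\gamma/M)^V=(\beta^3/2)^V\le\beta^M/2\le\delta/2.\qquad\square$$

**Proposition 4.3** *(Sample complexity)*

*Proof.* Let $t=\lceil4L/p^\star\rceil$. By (3), $2^L\exp(-p^\star t/2)\le\exp(-L)\le\gamma$. By Lemma A.1, at least $V$ agents are late with probability at most $\binom MV\gamma^V\le\rho$. Together with Proposition 4.2, this shows that with probability at least $1-2\rho\ge1-\delta$:

- at most $V-1$ agents are late;
- at most $V-1$ agents are unreliable;
- arm $1$ stays in $\mathcal K$.

On this event, suppose that $|\mathcal K|>1$ after $t$ draws. At least $M-(V-1)$ agents have been drawn $L$ times, so each of them has retired or completed epoch $E$. Either they are all finished, or one was denied its test in epoch $E$, in which case $Q\ge M$ other agents are finished. In both cases at least $M-2(V-1)\ge V$ agents are finished and reliable. Lemma A.2(iii) gives $\mathcal K=\{1\}$, a contradiction. So arm $1$ is returned within $t$ rounds.

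Finally, $K\ge2$ and (2) give $\log(K/\gamma)\le8\log(KQ/(\beta M))$. By (3), $L=\mathcal O(T(\beta M/Q))$. □

**Proposition 4.4** *(Sample complexity, original tuning)*

*Proof.* By Lemma A.1 with $j=1$, some agent is late with probability at most $M2^L\exp(-L)\,\delta/M\le\delta$. Since $Q=N$, no test is denied. So if no agent is late, either the run has already stopped or agents $1,\dots,M$ are finished after $t$ draws. Lemma A.2(iii) gives the second assertion.

For $\delta\le1/2$ we have $M\le2^{M-1}\le\delta^{-(M-1)}$. Hence $\log(M/\delta)\le M\log(1/\delta)\le\log(1/\delta)/p^\star$, and (3) gives (1). □

### A.3. Counterexamples

**Proposition 5.1** *(Counterexamples)*

*Proof.* We use constant rewards and generate the noise of every agent's first test in advance. The outcomes of these tests are i.i.d. Laplace noise has full support, so each arm is the one discarded with probability at least some $q>0$ that does not depend on $\delta$ or $N$. An agent that discards an arm retires, and so never votes against the other arm.

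(a) Let activation be uniform, and for the moment let both arms pay $1/2$. Choose $N$ so large that, with probability greater than $3/4$, at least $V$ first tests would discard arm $1$. On this event the algorithm almost surely returns an arm. By symmetry, there is a finite $t$ such that it returns arm $2$ within $t$ rounds with probability greater than $3/8$.

Now let arm $1$ pay $1/2+\Delta$. As $\Delta\to0$, the density (5) converges pointwise, and hence in total variation by Scheffé's lemma. For small $\Delta>0$, arm $2$ is therefore still returned with probability greater than $1/3$.

(b) Let the arms pay $1$ and $0$. Give $V$ *frequent* agents probability $1/(2V)$ each, and let $N-V\ge V$ *rare* agents share the remaining $1/2$ equally. Then $p^\star=1/(2V)$. Let $T$ be the bound (1) with constant $C>0$, rounded up. It does not depend on $N$, so we may also require $N-V\ge T^2/\delta$.

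Until some rare agent is active twice, no rare agent completes an epoch, and each is active in a given round with conditional probability at most $1/(N-V)$. Such a repeat thus occurs within $T$ rounds with probability at most $T^2/(N-V)\le\delta$.

Without a repeat, the run can end only if all $V$ frequent agents vote against the same arm. This requires that none of their first tests discards the other arm. So
$$\mathbb P(\text{the run ends within }T\text{ rounds})\le\delta+2(1-q)^V,$$
which tends to $0$ as $\delta\to0$, because $V\to\infty$.

On the other hand, the local budget $\ell=\lceil T(\beta)\rceil$ is a constant here. The computation in (4) gives
$$I_{1-p^\star}(T-\ell,1+\ell)=\mathbb P\big(\mathrm{Bin}(T,p^\star)\le\ell\big)\le2^\ell\exp(-p^\star T/2)\le2^\ell\delta^{CV/4}=o(1/M).$$
The probability promised by (C3) therefore tends to $1$. □
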